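# THREE GROWTH RATES FOR THE APPROXIMATE CORE OF SUBMODULAR COST GAMES ON ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost games whose players form a finite partial order and are served in antichains, at prices given by a monotone submodular set function. The core ratio of the order is the worst quotient of the total cost and the largest amount that can be collected without overcharging a coalition. We determine its growth for every class of orders that is closed under taking suborders. On $n$ players it is $\Theta(1)$, $\Theta(\log\log\log n)$ or $\Theta(\log n)$, and no other rate occurs. Two families decide the rate: the disjoint unions of chains and the laminar interval orders. The proof rests on a Dilworth-type decomposition theorem for orders without many long parallel chains, and on a Gaussian construction which shows that unions of chains are as bad as arbitrary set covering problems, up to a constant factor.

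*Mathematics Subject Classification.* 90C27, 91A12, 06A07.

*Key words and phrases.* Core, partition game, antichain, submodular function, interval order, hereditary class, integrality gap.

## 1. Introduction

A submodular cost can be shared among the players so that no coalition pays more than it would on its own (Shapley [1971]). Suppose now that the players are partially ordered and that only incomparable players can be served together. Two questions arise. How much of the cost can still be shared? And which features of the order are responsible for the loss?

Faigle and Kern [2000] introduced partition games on antichains in order to enlarge Shapley's class. They proved that nothing is lost if the cost is weakly increasing and submodular *on the lattice of antichains* (see also Krüger [2000]). This hypothesis ties the cost to the order. We keep their games but let the cost be an arbitrary monotone submodular *set function*, so that the economies of scale need not be related to the conflicts. The core may then be empty. We measure its failure by a multiplicative factor, the *core ratio*, in the spirit of Faigle and Kern [1993].

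Both questions are answered here, up to constant factors, for every class of finite orders that is closed under taking suborders. If the class contains all disjoint unions of chains, its worst ratio on $n$ players is $\Theta(\log n)$. If it misses one of them but contains all laminar interval orders, the ratio is $\Theta(\log\log\log n)$. In all other cases it is bounded.

Earlier work concerns special costs or special orders. Partition problems with particular submodular costs were studied by Gijswijt *et al.* [2007], Fukunaga *et al.* [2008] and Correa and Megow [2015]. For general costs, the set covering bound $O(\log n)$ of Chvátal [1979] always applies. For interval orders, the core ratio is the integrality gap of the covering problem behind submodular joint replenishment (Nagarajan and Shi [2016]). Bosman and Olver [2020] bound this gap by $O(\log\log n)$, and Levi *et al.* [2026] list a constant approximation factor for the replenishment problem as open. For the related problem of submodular facility location, Elmachtoub *et al.* [2026] show that $\log\log n$ is best possible in the value oracle model.

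Section 2 describes the model and states the classification. In Section 3 we show that an order without $m$ long parallel chains splits into boundedly many parts without two long parallel chains, and that such parts behave like interval orders. Section 4 gives the upper bound for interval orders. Sections 5 and 6 give the lower bounds for the two critical families. In Section 7 we complete the proof and draw the consequences for cooperative games.

## 2. The Core Ratio of an Order

Let $P=(E,\le)$ be a finite non-empty order. A *cost function* is a monotone submodular function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$. In the associated *partition game*, the cost $\bar f(S)$ of a coalition $S$ is the minimum of $\sum_j f(A_j)$ over all partitions of $S$ into antichains $A_j$. Since $f$ is monotone, covers may be used in place of partitions.

Call $x\in\mathbb R^E$ *stable* if $x(S)\le\bar f(S)$ for all $S\subseteq E$ or, equivalently, if $x(A)\le f(A)$ for all antichains $A$. By linear programming duality, the maximum of $x(E)$ over all stable vectors is

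$$f^*(P)=\min\Big\{\sum_A y_Af(A)\ \Big|\ \sum_A y_A1_A=1_E,\ y\ge0\Big\},\tag{1}$$

where $A$ runs over the antichains. So the core is non-empty exactly when $f^*(P)=\bar f(E)$. The *core ratio* $\gamma(P)$ is the least number such that

$$\bar f(E)\le\gamma(P)\,f^*(P)\quad\text{for every cost function } f.$$

**Example.** Let $E$ be the edge set of the complete graph $K_4$ and $f$ its graphic rank function. Make each of the three perfect matchings a chain, with no further relations. The four triangles are antichains, and giving each the weight $1/2$ shows $f^*(P)\le4$. Every other antichain $A$ costs $|A|$, and any two triangles share an edge. Hence $\bar f(E)=5$ and the core is empty. $\diamondsuit$

Suborders are always induced, and $P$ is *$F$-free* if it has no suborder isomorphic to $F$. A non-empty class $\mathcal C$ of finite orders is *hereditary* if it is closed under isomorphism and under taking non-empty suborders. We write $\gamma_{\mathcal C}(n)$ for the maximum of $\gamma(P)$ over the members of $\mathcal C$ with at most $n$ elements.

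Two sets are *parallel* if each element of one is incomparable with each element of the other. A *chain forest* is a union of pairwise parallel chains. An *interval order* is given by intervals $J(e)$ of a linearly ordered set, with $e<e'$ if $J(e)$ lies entirely to the left of $J(e')$. Its antichains are the sets whose intervals have a common point. It is *laminar* if the intervals can be chosen so that any two are nested or disjoint. A *weak order* consists of antichains $L_1,\dots,L_r$, its *levels*, with all of $L_i$ below all of $L_j$ for $i<j$.

**Theorem 2.1.** *Let $\mathcal C$ be a hereditary class of finite orders.*

(a) *If $\mathcal C$ contains all chain forests, then $\gamma_{\mathcal C}(n)=\Theta(\log n)$.*

(b) *If $\mathcal C$ misses some chain forest but contains all laminar orders, then $\gamma_{\mathcal C}(n)=\Theta(\log\log\log n)$.*

(c) *If $\mathcal C$ misses some chain forest and some laminar order, then $\gamma_{\mathcal C}(n)$ is bounded. In fact, every member of $\mathcal C$ is a union of a bounded number of weak orders.*

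*The implied constants may depend on $\mathcal C$.*

We shall use the extension

$$\hat f(a)=\int_0^\infty f(\{a>\theta\})\,d\theta\qquad(a\in\mathbb R^E_+),$$

where $\{a>\theta\}=\{e\mid a(e)>\theta\}$. It is monotone, positively homogeneous and convex, hence subadditive, and $\hat f(1_S)=f(S)$ (Lovász [1983]). Writing $\wedge$ for the componentwise minimum, we have

$$\hat f(a)=\hat f(a\wedge\theta)+\hat f((a-\theta)^+)\qquad(\theta\ge0).\tag{2}$$

**Lemma 2.1.** *Every order on $n$ elements has $\gamma(P)\le1+\ln n$. Weak orders have $\gamma(P)=1$. If $P$ is covered by suborders $P_1,\dots,P_r$, then $\gamma(P)\le\sum_i\gamma(P_i)$.*

*Proof:* The first claim is the bound of Chvátal [1979] on the integrality gap of weighted set covering. In a weak order every antichain lies in one level. So a solution $y$ of (1) satisfies $f(L_i)=\hat f(1_{L_i})\le\sum_{A\subseteq L_i}y_Af(A)$, which gives the second claim. Intersecting the antichains in (1) with the ground set of $P_i$ shows $f^*(P_i)\le f^*(P)$, which gives the third. $\diamondsuit$

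Our lower bounds use the *coverage function* $f(A)=\Pr[A\cap U\ne\emptyset]$ of a random set $U\subseteq E$. This is a cost function, and the total cost of a family of sets is the expected number of its members that meet $U$.

## 3. Orders without Many Long Parallel Chains

Let $K(m,k)$ be the chain forest with $m$ chains of $k$ elements each. By Dilworth's theorem, a $K(m,1)$-free order is a union of $m-1$ orders that are $K(2,1)$-free. We prove a counterpart for long chains, in which the number of parts again depends only on $m$. For two-dimensional orders, a statement of this kind follows from the merging lemma of Claesson *et al.* [2012]. Chudnovsky *et al.* [2014] obtain related partitions of graphs when two induced subgraphs are excluded.

**Theorem 3.1.** *Let $m\ge2$ and $t=(2^{m-1}-1)k$. Every $K(m,k)$-free order can be partitioned into at most $2^{m-3}m!$ suborders that are $K(2,t)$-free.*

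*Proof:* The case $m=2$ is trivial. Let $m\ge3$ and $F=K(m-1,2k)$. We cut $P$ into layers from the bottom upwards.

Let $R$ be the set of remaining elements, initially $E$. If $R$ is $F$-free, it is the last layer. Otherwise choose a minimal ideal $I$ of $R$ that contains a copy of $F$, with chains $C_1,\dots,C_{m-1}$. Let $D_i$ consist of the upper $k$ elements of $C_i$ and put

$$R'=\{y\in R\setminus I\mid y>\min D_i\text{ for all } i\}.$$

The next layer is $R\setminus R'$, and we continue with $R'$. Since $R'$ is closed upwards, the index $\ell(x)$ of the layer containing $x$ is order preserving. The lower halves of the chains $C_i$ form a copy of $K(m-1,k)$ that lies below every element of every later layer.

Each layer is a union of at most $m$ sets that are $F$-free. To see this, let $Y_i$ be the set of all elements of $R$ that are incomparable with every element of $D_i$. Then $Y_i$ is $K(m-1,k)$-free and hence $F$-free. An element of the layer outside $I$ is below no element of $I$ and, for some $i$, above no element of $D_i$. So it belongs to $Y_i$. Next, let $x$ be a maximal element of $I$. By minimality, $I\setminus x$ is $F$-free. Hence $x$ lies on one of the chains, and $x\in Y_i$ for any other chain $C_i$. Thus $I\setminus x,Y_1,\dots,Y_{m-1}$ cover the layer.

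We claim that if $y$ is incomparable with all elements of a $k$-element chain $D$, then

$$\ell(y)\le\ell(\max D)+1.\tag{3}$$

Otherwise layer $\ell(\max D)+1$ contains a copy $B$ of $K(m-1,k)$ below $y$. No element of $B$ is below an element of $D$, because $\ell$ preserves the order. No element of $D$ is below an element of $B$, because it would then be below $y$. So $B\cup D$ is a copy of $K(m,k)$, a contradiction.

By induction, each layer splits into at most $m\cdot2^{m-4}(m-1)!$ numbered pieces that are $K(2,t')$-free, where $t'=(2^{m-2}-1)2k=t-k$. Color each element by the number of its piece and the parity of its layer. Suppose that $c_1<\dots<c_t$ and $d_1<\dots<d_t$ are parallel chains, all of whose elements have the same color. By (3) and parity,

$$\ell(c_k)\le\ell(c_t)\le\ell(d_k)\le\ell(d_t)\le\ell(c_k).$$

So the upper $t'$ elements of both chains lie in a single piece, which is impossible. $\diamondsuit$

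That $K(2,t)$-free orders are close to interval orders was observed by Dujmović *et al.* [2012]. We need the following form of this fact. Let $a(x)$ be the size of a longest chain with top element $x$, and put

$$b(x)=\max\{a(y)\mid y\not>x\},\qquad J(x)=[a(x),b(x)].$$

These are non-empty intervals of $\{1,\dots,h\}$, where $h$ is the height of $P$.

**Lemma 3.1.** *Let $P$ be $K(2,t)$-free.*

(a) *The intervals of an antichain have a common point.*

(b) *If $b(x)<a(y)$, then $x<y$.*

(c) *If $a(x)\le a(y)$ and $b(y)<b(x)$, then $x$ and $y$ are incomparable.*

(d) *A set whose intervals have a common point is a union of fewer than $2t$ antichains.*

*Proof:* For (a), take the largest value of $a$ on the antichain. Part (b) is the definition of $b$. Part (c) holds because $y<x$ implies $a(y)<a(x)$, while $x\le y$ implies $b(x)\le b(y)$.

For (d), it suffices to exclude a chain $x_1<\dots<x_{2t}$ whose intervals contain a common point $s$. For such a chain $a(x_t)\le s-t$, and some $y\not>x_1$ has $a(y)\ge s$. Then $y$ is the top of a $t$-element chain on which $a$ exceeds $s-t$. No element of this chain is below or equal to one of $x_1,\dots,x_t$. None is above one of them either, since $y\not>x_1$. We have found $K(2,t)$. $\diamondsuit$

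Let $Z_1$ be a single element. Obtain $Z_{r+1}$ by placing one copy of $Z_r$ entirely below another and adding an element that is incomparable with everything. A laminar order with at least two elements either has an element incomparable with all others, or consists of one laminar order placed entirely below another. By induction, every laminar order is a suborder of some $Z_r$.

The next proof adapts the peeling of interval graphs used for subcolorings (cf. Gandhi *et al.* [2010]).

**Theorem 3.2.** *An order that is $K(2,t)$-free and $Z_r$-free is a union of at most $8rt$ weak orders.*

*Proof:* Put $R_1=E$. Let $R_{j+1}$ consist of those $x\in R_j$ for which $J(x)$ contains three pairwise disjoint intervals of elements of $R_j$.

Every $x\in R_j$ lies in a copy of $Z_j$ whose intervals are all contained in $J(x)$. For the induction step, take the copies that belong to the two leftmost of the three intervals. One lies below the other by Lemma 3.1(b), and both are parallel to $x$ by (c). Hence $R_r=\emptyset$.

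Now fix $j$ and consider only the elements of $R_j\setminus R_{j+1}$. Put $p_0=0$. As long as some interval starts after $p_{i-1}$, let $J_i$ be such an interval with the least right endpoint $p_i$. The sets

$$G_i=\{x\mid p_{i-1}<a(x)\le p_i\}$$

form a partition, and all intervals of $G_i$ contain $p_i$. None of them reaches $p_{i+3}$, for it would then contain $J_{i+1},J_{i+2},J_{i+3}$. By (b), $G_i$ lies entirely below $G_{i'}$ whenever $i'\ge i+4$. By (d), each $G_i$ splits into fewer than $2t$ antichains. Grouping the indices modulo 4, we obtain at most $8t$ weak orders for each $j$. $\diamondsuit$

## 4. Rounding on Interval Orders

We round a solution of (1) in three steps, each of which takes a logarithm of the size of the problem. The points are first replaced by the levels of a binary tree. These levels are then replaced by the levels of a second binary tree. Finally, we apply a threshold rule on the second tree. We present the steps in reverse order.

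The threshold rule is a variant of Lemma 5.2 of Bosman and Olver [2020]. The passage from points to levels is borrowed from private algorithms for finding an interior point (Kaplan *et al.* [2020]).

Consider a complete binary tree of depth $D$, and denote the children of an inner node $I$ by $I'$ and $I''$. Suppose that every node $I$ carries a cost function $h_I$, a set $K_I\subseteq E$ and a vector $u_I\ge0$ that vanishes outside $K_I$. At each inner node, let $K_{I'}$ and $K_{I''}$ be disjoint subsets of $K_I$, and let $\beta_I\ge0$ satisfy

$$h_{I'}(A)+h_{I''}(B)\le h_I(A\cup B)+\beta_I\qquad(A\subseteq K_{I'},\ B\subseteq K_{I''}).\tag{4}$$

Put $W=\sum_I\hat h_I(u_I)+\sum_I\beta_I$.

**Lemma 4.1.** *There are sets $S_I\subseteq K_I$ with $\sum_Ih_I(S_I)\le2W\ln(D+2)$ that cover every $e$ with $\sum_Iu_I(e)\ge1$. Moreover, $e\in S_I$ only if $u_J(e)>0$ for $J=I$ or for an ancestor $J$ of $I$.*

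*Proof:* We define vectors $z_I$ from the root downwards, starting with $z_I=u_I$ at the root. Given $z_I$, put $\varphi_I(\theta)=\hat h_I((z_I-\theta)^+)$. The right derivative of $\varphi_I$ is $-h_I(\{z_I>\theta\})$. There is some $\theta_I\in[0,1)$ with

$$h_I(\{z_I>\theta_I\})\le\ln(D+2)\Big(\varphi_I(\theta_I)+\frac{\varphi_I(0)}{D+1}\Big).\tag{5}$$

This is clear if $\varphi_I(0)=0$. Otherwise it holds because $\ln(\varphi_I(\theta)+\varphi_I(0)/(D+1))$ falls by at most $\ln(D+2)$ on $[0,1]$. Put $S_I=\{z_I>\theta_I\}$. For each child $J$, let $z_J$ be the sum of $u_J$ and the restriction of $z_I\wedge\theta_I$ to $K_J$.

The nodes with $e\in K_I$ form a path from the root. If $e$ is never covered, its component is never truncated along this path and stays below 1. This proves the covering claim. The last assertion of the lemma is clear from the construction.

Apply (4) to the level sets of $z_I\wedge\theta_I$. Together with (2) and subadditivity, this gives

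$$\varphi_{I'}(0)+\varphi_{I''}(0)\le\varphi_I(0)-\varphi_I(\theta_I)+\beta_I+\hat h_{I'}(u_{I'})+\hat h_{I''}(u_{I''}).$$

Summing from the root, we find that the numbers $\varphi_I(0)$ add up to at most $W$ on each of the $D+1$ levels, and that $\sum_I\varphi_I(\theta_I)\le W$. Now sum (5). $\diamondsuit$

Next, let $N=2^D$, and let $f_0,\dots,f_N$ be cost functions such that $f_j-f_i$ is a monotone set function whenever $i\le j$. Let $b_0,\dots,b_{N-1}\in[0,1]^E$ have sum $4\cdot1_E$, and put $L=\sum_i\hat f_i(b_i)$. Say that $e$ *straddles* $i$ if $b_j(e)>0$ for some $j<i$ and also for some $j\ge i$.

**Lemma 4.2.** *The set $E$ can be covered by sets $T_i$ such that all elements of $T_i$ straddle $i$ and*

$$\sum_if_i(T_i)\le(1+8\ln(D+2))\,L.$$

*Proof:* The dyadic intervals of $[0,N)$ form a binary tree of depth $D$. Put $c_I=1\wedge\sum_{i\in I}b_i$. For an inner node $I=[l,r)$ with halves $I'=[l,m)$ and $I''=[m,r)$, put

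$$w_I=c_{I'}+c_{I''}-c_I,\qquad\delta_I=\hat f_l(c_{I'})+\hat f_m(c_{I''})-\hat f_l(c_I).$$

By telescoping, $\sum_Iw_I=3\cdot1_E$ and $\sum_I\delta_I\le L$. Consider

$$g(A,B)=f_l(A)+f_m(B)-f_l(A\cup B).$$

This is the sum of $f_l(A)+f_l(B)-f_l(A\cup B)$ and $(f_m-f_l)(B)$, so it is monotone in both arguments. In particular, $g(A,B)\ge g(A\cap B,A\cap B)=f_m(A\cap B)$.

For $\theta$ uniform in $(0,1)$, let $A_\theta=\{c_{I'}>\theta\}$ and $B_\theta=\{c_{I''}>1-\theta\}$. The mean incidence vectors of $A_\theta\cup B_\theta$ and $A_\theta\cap B_\theta$ are $c_I$ and $w_I$. Convexity therefore yields

$$\delta_I\ge\mathbb E\,g(A_\theta,B_\theta)\ge\hat f_m(w_I).\tag{6}$$

With $M_I=\{e\mid c_I(e)=1\}$, the first inequality in (6) also gives

$$\delta_I\ge g(M_{I'},M_{I''})\ge f_m(M_{I'}\cap M_{I''}).\tag{7}$$

The elements of $M_{I'}\cap M_{I''}$ straddle $m$, and we put them into $T_m$. Over all $I$ this costs at most $L$. Let $K_I$ be the set of elements of $M_I$ that are still uncovered. Then $K_{I'}$ and $K_{I''}$ are disjoint subsets of $K_I$.

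For an uncovered $e$, the nodes with $e\in K_I$ form a path from the root, and $w_I(e)=0$ off this path. The last node of the path contributes at most 1 to $\sum_Iw_I(e)=3$. Hence at least one of the sums

$$\sum_{I:\,e\in K_{I''}}w_I(e),\qquad\sum_{I:\,e\in K_{I'}}w_I(e)$$

is 1 or more. We treat the two cases by two applications of Lemma 4.1, both with $\beta_I=\delta_I$.

First take $h_{[l,r)}=f_l$. Let $u_{I''}$ be the restriction of $w_I$ to $K_{I''}$, and let $u$ vanish at the root and at left children. Condition (4) follows from (7) and the monotonicity of $g$. An element of $S_{[l,r)}$ has positive $b$-mass in $[l,r)$, and also in the left sibling of $[l,r)$ or of one of its ancestors. So it straddles $l$, and we add $S_{[l,r)}$ to $T_l$.

Then take $h_{[l,r)}=f_r$. Let $u_{I'}$ be the restriction of $w_I$ to $K_{I'}$, and let $u$ vanish elsewhere. Since $f_r-f_m$ and $f_m-f_l$ are monotone,

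$$f_m(A)+f_r(B)-f_r(A\cup B)\le f_m(A)+f_m(B)-f_m(A\cup B)\le g(A,B),$$

so (4) holds again. Now the elements of $S_{[l,r)}$ straddle $r$, and we add this set to $T_r$.

In both applications $W\le2L$ by (6). As each $f_i$ is subadditive, the bound follows. $\diamondsuit$

**Theorem 4.1.** *Let $Q$ be an interval order given by intervals of $\{1,\dots,2^H\}$, and let $D=\lceil\log_2(H+1)\rceil$. Then $\gamma(Q)\le15+80\ln(D+2)$.*

*Proof:* Take an optimal solution $y$ of (1) and assign each antichain to a common point of its intervals. For a dyadic interval $v$, let $a_v$ be the sum of the vectors $5y_A1_A$ over the antichains assigned to points of $v$. Define the *overflow* by $o_v=(a_v-1)^+$ if $v$ is a single point, and by

$$o_v=\big((a_{v'}\wedge1)+(a_{v''}\wedge1)-1\big)^+$$

if $v$ has the halves $v',v''$. In the second case, (2) and subadditivity give

$$\hat f(o_v)+\hat f(a_v\wedge1)\le\hat f(a_{v'}\wedge1)+\hat f(a_{v''}\wedge1).$$

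By telescoping, $\sum_v\hat f(o_v)\le5f^*(Q)$ and $\sum_vo_v=4\cdot1_E$.

If $o_v(e)>0$, then $J(e)$ meets both halves of $v$, or contains $v$ if $v$ is a point. So the sets $\{e\mid o_v(e)\ge1\}$ are antichains. We use all of them, at a total cost of at most $5f^*(Q)$, and discard their elements.

For a remaining $e$, no two siblings both satisfy $a_v(e)\ge1$. So the nodes with this property form a path from the root, and the path contains every $v$ with $o_v(e)>0$. Prolong it to a leaf and let $v_i(e)$ be its node at depth $i$. On the remaining elements define

$$b_i(e)=o_{v_i(e)}(e),\qquad f_i(S)=\sum_{v\text{ at depth } i}f(\{e\in S\mid v_i(e)=v\}).$$

For $i>H$ put $b_i=0$ and $f_i=f_H$. The partition that defines $f_i$ becomes finer as $i$ grows. By submodularity the marginal values of $f_i$ increase with $i$, that is, $f_j-f_i$ is monotone for $i\le j$. Hence Lemma 4.2 applies, with $L\le5f^*(Q)$.

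If $e$ straddles $i$, then $J(e)$ meets both $v_i(e)$ and its complement, so it contains the first or the last point of $v_i(e)$. Each block $\{e\in T_i\mid v_i(e)=v\}$ is therefore a union of two antichains. The remaining elements are thus covered at a cost of at most $2(1+8\ln(D+2))\cdot5f^*(Q)$. $\diamondsuit$

**Corollary 4.1.** *For fixed $m$ and $k$, the $K(m,k)$-free orders of height at most $h$ have core ratio $O(\log\log\log h)$.*

*Proof:* By Theorem 3.1 and Lemma 2.1, we may assume that $P$ is $K(2,t)$-free for a fixed $t$. Let $Q$ be the interval order given by the intervals of Lemma 3.1. By part (a), $f^*(Q)\le f^*(P)$. By part (d), a partition into antichains of $Q$ can be refined into antichains of $P$ at the loss of a factor $2t$. So $\gamma(P)\le2t\,\gamma(Q)$, and Theorem 4.1 applies with $H=\lceil\log_2h\rceil$. $\diamondsuit$

## 5. Laminar Orders

We now show that each of the three logarithms is necessary. Fix $k\ge1$. A *selector* on $\{1,\dots,N\}$ assigns to every $k$-element subset $S$ an integer in $[\min S,\max S]$.

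The random bisection in Lemma 5.1 is modeled on Cohen *et al.* [2024]. The hidden prefixes in Theorem 5.1 are modeled on Bun *et al.* [2015].

**Lemma 5.1.** *Let $D=2^{2k}-1$. There is a random $2k$-element set $\Sigma\subseteq\{1,\dots,D\}$ such that, for every selector $\psi$ on $\{1,\dots,D\}$, the set*

$$Y_\psi(\Sigma)=\{\psi(R)\mid |R|=k,\ R\cap[\psi(R),D]\subseteq\Sigma\}$$

*has expected size at least $k/2$.*

*Proof:* Put $I_1=\{1,\dots,D\}$. Let $s_i=\max I_i$, and for $i<2k$ let $I_{i+1}$ be the upper or the lower half of $I_i\setminus s_i$, each with probability $1/2$. Put $\Sigma=\{s_1,\dots,s_{2k}\}$ and $Y_i=Y_\psi(\{s_1,\dots,s_i\})$. Call $s_i$ *marked* if $Y_i\cap I_i\ne\emptyset$.

Every $k$-element set $R\subseteq\Sigma$ contains a marked point. Indeed, let $s_i$ be the least element of $R$ with $s_i\ge\psi(R)$. Then $\psi(R)\in Y_i$. Also $\psi(R)\in I_i$, because this interval contains both $s_i$ and $\min R$. So more than $k$ points are marked, and the numbers $m_i=\mathbb E|Y_i\cap I_i|$ have sum at least $k$.

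On the other hand, $Y_i$ is determined before $I_{i+1}$ is chosen. Hence

$$m_{i+1}\le m_i/2+\mathbb E|Y_{i+1}\setminus Y_i|.$$

As the sets $Y_i$ increase and $m_1\le\mathbb E|Y_1|$, we obtain $\sum_im_i\le2\,\mathbb E|Y_\psi(\Sigma)|$. $\diamondsuit$

**Lemma 5.2.** *Let $B=4D$ and $H=B^D$. There is a random pair $(j,X)$, with $0\le j<H$, $X\subseteq\{1,\dots,H\}$ and $|X|\le2k$, such that for every selector $\varphi$ on $\{1,\dots,H\}$ the set*

$$\Lambda_\varphi(j,X)=\{\varphi(S)\mid |S|=k,\ \varphi(S)>j,\ S\cap(j,H]\subseteq X\}$$

*has expected size at least $k/8$.*

*Proof:* For $1\le s\le D$, let $\pi_s(j)$ be the least multiple of $B^s$ that exceeds $j$. Choose $j$ uniformly, choose $\Sigma$ independently as in Lemma 5.1, and put $X=\{\pi_s(j)\mid s\in\Sigma\}$.

Call $\rho\in\{0,\dots,H-1\}$ *regular* if all its digits in base $B$ are at most $B-3$. At least half of all $\rho$ are regular. Say that $y$ has *scale* $s$ with respect to $\rho$ if

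$$2B^{s-1}<y-\rho\le2B^s.$$

For regular $\rho$, the point $\pi_s(\rho)$ has scale $s$. We therefore obtain a selector $\psi_\rho$ on $\{1,\dots,D\}$ by letting $\psi_\rho(R)$ be the scale of $\varphi(S_R)$, where $S_R=\{\pi_r(\rho)\mid r\in R\}$.

Suppose that $\rho$ is regular and that $s\in Y_{\psi_\rho}(\Sigma)$, as witnessed by $R$. Put $j=\rho+B^{s-1}$. No carry occurs in this addition, so $\pi_r(j)=\pi_r(\rho)$ for $r\ge s$. For $r<s$ we have $\pi_r(\rho)\le j$. Hence $S_R\cap(j,H]\subseteq X$, and $y=\varphi(S_R)$ is a member of $\Lambda_\varphi(j,X)$ with

$$B^{s-1}<y-j\le2B^s.\tag{8}$$

For each $s$ the map $\rho\mapsto j$ is injective. For given $y$ and $j$, at most two values of $s$ satisfy (8). Consequently, with $\rho$ uniform,

$$2\,\mathbb E|\Lambda_\varphi(j,X)|\ge\sum_s\Pr[\rho\text{ is regular and } s\in Y_{\psi_\rho}(\Sigma)]\ge\frac12\cdot\frac k2.\qquad\diamondsuit$$

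**Theorem 5.1.** *For every $k$ there is a laminar order $P$ on $n$ elements with $\gamma(P)\ge k/48$ and $\log\log\log n=O(k)$.*

*Proof:* Take $H$ from Lemma 5.2 and an alphabet of $q=2H^k$ letters. Write $w|_i$ for the prefix of length $i$ of a word $w$. The elements of $P$ are the pairs $(S,w)$, where $S$ is a $k$-element subset of $\{1,\dots,H\}$ and $w$ is a word of length $\max S$. The interval of $(S,w)$ consists of all words of length $H$ that begin with $w|_{\min S}$. In the lexicographic order these intervals form a laminar family. We have $n\le H^kq^H$, which gives the size bound.

Draw $(j,X)$ as in Lemma 5.2, and draw a uniform word $p$ of length $j$. For each letter $c$, extend $pc$ uniformly at random to a word $\lambda_c$ of length $H$. Let $f$ be the coverage function of

$$U=\{(S,\lambda_c|_{\max S})\mid c\text{ a letter},\ S\cap(j,H]\subseteq X\}.$$

For a word $u$ of length $i\in\{1,\dots,H\}$, the set $A_u=\{(S,w)\mid i\in S,\ w|_i=u\}$ is an antichain. Every element lies in exactly $k$ of these antichains. If $A_u$ meets $U$, then $u$ is a prefix of $p$, or a prefix of some $\lambda_c$ whose length is in $X$. Hence

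$$f^*(P)\le(H+2kq)/k\le3q.$$

Now consider any partition into antichains. For each class choose a word that lies in all its intervals, and let $\omega(e)$ be the word chosen for the class of $e$. For a word $\lambda$ of length $H$, let $\varphi_\lambda(S)$ be the length of the longest common prefix of $\lambda$ and $\omega(S,\lambda|_{\max S})$. Always $\varphi_\lambda(S)\ge\min S$. For uniform $\lambda$, the event $\varphi_\lambda(S)>\max S$ has probability at most $1/q$. So $\varphi_\lambda$ is a selector with probability at least $1/2$.

Suppose that $\varphi_{\lambda_c}$ is a selector and that $i\in\Lambda_{\varphi_{\lambda_c}}(j,X)$. Then some class meeting $U$ has a word whose longest common prefix with $\lambda_c$ has length $i>j$. This word determines both $c$ and $i$, so different pairs $(c,i)$ give different classes. For a uniform letter $c$, the word $\lambda_c$ is uniform and independent of $(j,X)$. By Lemma 5.2, the expected number of classes that meet $U$ is therefore at least $q\cdot\frac12\cdot\frac k8$. Thus $\bar f(E)\ge qk/16$. $\diamondsuit$

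## 6. Chain Forests

The construction for chain forests has two stages. We first build a family of $k$-element sets whose proper colorings are expensive. We then force properness by means of parallel chains. Both stages must use only $2^{O(k)}$ objects.

Let $V$ be a finite set of *points*, each point $p$ carrying a vector $v(p)\in\{0,1\}^d$. Two non-empty sets $S,S'\subseteq V$ are *opposed in coordinate $i$* if $v_i$ is constant on $S$ and takes the other value throughout $S'$. A coloring of a family of sets is *proper* if any two members that are opposed in at least $d/40$ coordinates have different colors.

**Proposition 6.1.** *For every large $k$ there are such a set $V$ with $d\le k$, a family $\mathcal S$ of at most $2^{7k}$ subsets of size $k$, and a random set $W\subseteq V$ with $\mathbb E|W|=O(k)$, such that the following holds. In every proper coloring of $\mathcal S$, the expected number of colors on the members contained in $W$ is $\Omega(k)$.*

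We count colors by isoperimetry, as Vander Woude *et al.* [2023] do for partitions of the cube. Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. The Gaussian isoperimetric inequality (Borell [1975]) states that the open $\rho$-neighborhood of a Borel set of measure $\Phi(-a)$ has measure at least $\Phi(\rho-a)$.

Put $s=\lceil\ln k\rceil$ and $d=s^{12}$. Let

$$\psi_1(\zeta)=\frac{(1+\zeta)^4}{(1+\zeta)^4+(1-\zeta)^4}\qquad(|\zeta|\le1),$$

continued by 0 to the left and by 1 to the right, and let $\psi_0=1-\psi_1$. For $z\in\mathbb R^d$ and $v\in\{0,1\}^d$ put

$$x_z(v)=\prod_i\psi_{v_i}(z_i),\qquad\mu_z(v)=\prod_i\big(\psi_{v_i}(z_i)+1/d\big).$$

Then $x_z$ is a probability distribution, $x_z\le\mu_z$, and $\mu_z$ has total mass at most $e^2$.

**Lemma 6.1.** *There is an absolute constant $c\in(0,1)$ such that $\|z-z'\|_2^2\le c/s$ and $\|z-z'\|_\infty\le c/(sd^{1/4})$ imply*

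$$\sum_v\big(x_z(v)-e^5\mu_{z'}(v)\big)^+\le e^{7-4s}.$$

*Proof:* Put $m_b=\psi_b+1/d$ for $b=0,1$. The functions $\psi_b^{1/4}$ are Lipschitz, so $|m_b'|=O(m_b^{3/4})$. Hence $\ln m_b$ has Lipschitz constant $O(d^{1/4})$, and $\sqrt{m_b}$ has Lipschitz constant $O(1)$.

Fix $i$ and let $u_b=m_b(z_i)/m_b(z_i')-1$. For small $c$ we get $|u_b|\le1/s$ and

$$\sum_bm_b(z_i')\,u_b^2\le C(z_i-z_i')^2$$

with an absolute constant $C$. Moreover $\sum_bm_b(z_i')u_b=0$. Since $(1+u)^s\le1+su+s^2u^2$ for $|u|\le1/s$,

$$\sum_bm_b(z_i')(1+u_b)^s\le1+2/d+Cs^2(z_i-z_i')^2.$$

Multiplying over $i$ and taking $c\le1/C$ gives $\sum_v\mu_z(v)^s\mu_{z'}(v)^{1-s}\le e^{2+s}$. So the vectors $v$ with $\mu_z(v)>e^5\mu_{z'}(v)$ have $\mu_z$-mass at most $e^{-5(s-1)}e^{2+s}$. As $x_z\le\mu_z$, the lemma follows. $\diamondsuit$

*Proof of Proposition 6.1:* Let $V$ be a Poisson process on $\{0,1\}^d\times(0,4e^7k]$ with rate 1 on each of the $2^d$ segments. The point $(v,\tau)$ carries the vector $v$. Put

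$$X(z)=\{(v,\tau)\in V\mid\tau\le4k\,x_z(v)\},\qquad X^+(z)=\{(v,\tau)\in V\mid\tau\le4e^5k\,\mu_z(v)\}.$$

Let $\xi$ be a standard Gaussian vector and let $\varepsilon=\sqrt{c/(4ds)}$. Our random set will be $W=X^+(z+\varepsilon\xi)$, where $z$ is drawn from $\nu$ independently of $\xi$.

*Choice of $V$.* Fix $z$ for the moment. By Gaussian tail bounds, $z'=z+\varepsilon\xi$ violates the hypotheses of Lemma 6.1 with probability at most $e^{-d/2}+2de^{-2cs^5}\le e^{-2s^4}$. When the hypotheses hold, $|X(z)\setminus X^+(z')|$ is a Poisson variable of mean at most $4ke^{7-4s}\le e^{-2s}$. Hence

$$\Pr_{V,\xi}\big[\,|X(z)\setminus X^+(z+\varepsilon\xi)|\ge t\,\big]\le2e^{-2st}\qquad(t=1,\dots,s^3).$$

Given $V$, call $z$ *good* if $2k\le|X(z)|\le6k$ and

$$\Pr_\xi\big[\,|X(z)\setminus X^+(z+\varepsilon\xi)|\ge t\,\big]\le e^{-st}\qquad(t=1,\dots,s^3).\tag{9}$$

The size of $X(z)$ is Poisson with mean $4k$. By Markov's inequality, (9) fails with probability at most $\sum_t2e^{-st}$. So each $z$ is good with probability $1-o(1)$, uniformly in $z$. Using Markov's inequality again, we can fix $V$ such that

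$$\nu(\text{good } z)\ge1/2,\qquad\mathbb E|W|\le12e^7k,\qquad|V|\le12e^7k\,2^d.$$

Let $\mathcal S$ consist of all $k$-element subsets of the sets $X(z)$ with $z$ good. Represent the points by the vectors $(v,\ln\tau)\in\mathbb R^{d+1}$. Each $X(z)$ is cut out by a half-space, as one sees by taking logarithms and replacing $\ln0$ by a sufficiently negative number. Half-spaces in $\mathbb R^{d+1}$ have VC-dimension $d+2$, so there are at most $(|V|+1)^{d+2}=2^{o(k)}$ distinct sets $X(z)$ (Sauer [1972]). Thus $|\mathcal S|\le2^{7k}$.

*Counting colors.* Fix a proper coloring. For a color $y$ and a good $z$, let $\Delta_y(z)$ be the least number of points whose removal from $X(z)$ destroys all its $k$-element subsets of color $y$. For other $z$ put $\Delta_y(z)=0$. If we remove such points for all colors at once, fewer than $k$ points are left. Hence

$$\sum_y\int\Delta_y\,d\nu\ge k/2.\tag{10}$$

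Let $B_y$ be the set of those $z'$ for which $X^+(z')$ contains a member of color $y$, and let $\beta_y=\Pr[z+\varepsilon\xi\in B_y]$. The expected number of colors in $W$ is $\sum_y\beta_y$. By (10), it suffices to prove $\int\Delta_y\,d\nu=O(\beta_y)$ with an absolute constant. Put $A_t=\{z\mid\Delta_y(z)\ge t\}$.

We first show that $A_1$ is small. If one of $z_i,\tilde z_i$ is at least $1$ and the other is at most $-1$, then all non-empty subsets of $X(z)$ and $X(\tilde z)$ are opposed in coordinate $i$. For independent standard Gaussian vectors $z,\tilde z$ this happens in each coordinate independently, with probability $2\Phi(-1)^2>1/20$. If $z,\tilde z\in A_1$, it happens in fewer than $d/40$ coordinates, because the coloring is proper. By Hoeffding's inequality,

$$\nu(A_1)^2\le e^{-d/800}.\tag{11}$$

Now let $t\le s^3$ and $z\in A_t$. If fewer than $t$ points of $X(z)$ lie outside $X^+(z')$, then $z'\in B_y$. So (9) gives $\Pr_\xi[z+\varepsilon\xi\notin B_y]\le e^{-st}$. Put

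$$\rho=\varepsilon\sqrt{st/2}=\sqrt{ct/(8d)}\le1$$

and let $\|\tilde z-z\|_2<\rho$. The density of $\tilde z+\varepsilon\xi$ with respect to the law of $z+\varepsilon\xi$ has second moment $\exp(\|\tilde z-z\|_2^2/\varepsilon^2)\le e^{st/2}$. By the Cauchy–Schwarz inequality,

$$\Pr_\xi[\tilde z+\varepsilon\xi\notin B_y]\le e^{-st/4}\le1/2.$$

Therefore $\beta_y$ is at least half the measure of the $\rho$-neighborhood of $A_t$.

Suppose that $\nu(A_t)=\Phi(-a)>0$. Since $\Phi(-a)\ge e^{-a^2}$ for large $a$, (11) gives $a\ge\sqrt d/40$. Hence $a\rho\ge c'\sqrt t$ for an absolute constant $c'>0$. By the isoperimetric inequality,

$$\beta_y\ge\tfrac12\Phi(\rho-a)\ge\tfrac12e^{a\rho-\rho^2/2}\,\Phi(-a)\ge\tfrac14e^{c'\sqrt t}\,\nu(A_t).$$

Finally, $\Delta_y\le6k$ and the sets $A_t$ decrease. Thus

$$\int\Delta_y\,d\nu=\sum_{t\ge1}\nu(A_t)\le4\beta_y\Big(\sum_{t\ge1}e^{-c'\sqrt t}+6k\,e^{-c's^{3/2}}\Big)=O(\beta_y).\qquad\diamondsuit$$

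**Theorem 6.1.** *For every large $k$ there is a chain forest $P$ with $2^{O(k)}$ elements and $\gamma(P)=\Omega(k)$.*

*Proof:* Take $V,\mathcal S,W$ from Proposition 6.1 and put $q=\lceil2^{600k/d}\rceil$. A *key* is a map $\lambda:\{1,\dots,d\}\times\{0,1\}\to\mathbb Z_q$. It gives each point $p$ the label

$$\big(\lambda(1,v_1(p)),\dots,\lambda(d,v_d(p))\big)\in\mathbb Z_q^d.$$

Write $S^\lambda$ for the set $S$ together with the labels of its points. The elements of $P$ are the distinct labeled sets $S^\lambda$ with $S\in\mathcal S$. There are at most $2^{7k}q^{2d}=2^{O(k)}$ of them. The group $\mathbb Z_q^d$ acts freely on the elements by adding the same vector to all labels. Make each orbit a chain, in any order, and let different orbits be parallel.

Choose a uniform key $\lambda$ independently of $W$, and let $f$ be the coverage function of

$$U=\{S^\lambda\mid S\in\mathcal S,\ S\subseteq W\}.$$

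For $p\in V$ and $g\in\mathbb Z_q^d$, let $A_{p,g}$ consist of the elements that contain $p$ with label $g$. This set meets each orbit at most once, so it is an antichain. Every element lies in exactly $k$ of these antichains, and at most $|W|$ of them meet $U$. Hence

$$f^*(P)\le\mathbb E|W|/k=O(1).$$

Consider any partition of $P$ into antichains. Each key $\lambda$ induces a coloring of $\mathcal S$, in which $S$ receives the class of $S^\lambda$. Suppose that $S$ and $S'$ are opposed in a set $O$ of at least $d/40$ coordinates, and let $b_i$ be the value of $v_i$ on $S'$ for $i\in O$. Condition on all entries of $\lambda$ other than the entries $\lambda(i,b_i)$ with $i\in O$. Then $S^\lambda$ is fixed, while $(S')^\lambda$ is uniformly distributed over $q^{|O|}\ge2^{15k}$ elements of one chain. At most one of these lies in the class of $S^\lambda$.

There are at most $2^{14k}$ pairs $S,S'$. So the induced coloring is proper with probability at least $1/2$. By Proposition 6.1, the expected number of classes that meet $U$ is $\Omega(k)$. Thus $\bar f(E)=\Omega(k)$. $\diamondsuit$

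## 7. Consequences for Cooperative Games

*Proof of Theorem 2.1:* In case (a), Lemma 2.1 gives the upper bound. Theorem 6.1, with $k$ a small multiple of $\log n$, gives the lower bound.

Every chain forest is a suborder of some $K(m,k)$ with $m\ge2$. So in the other two cases all members of $\mathcal C$ are $K(m,k)$-free for some fixed $m$ and $k$. Case (b) now follows from Corollary 4.1 and Theorem 5.1. In case (c) the members are also $Z_r$-free for some fixed $r$. By Theorems 3.1 and 3.2 they are unions of boundedly many weak orders, and Lemma 2.1 bounds their core ratio. $\diamondsuit$

If $P$ is a union of $r$ weak orders, there is a simple way to recover a fraction $1/r$ of the cost. Select the weak order whose levels have the largest total cost. Share the cost of each of its levels by marginal contributions, as in Shapley [1971], and charge the other players nothing. By Theorem 2.1, whenever stable allocations can recover a fixed fraction of every cost on a hereditary class, this rule recovers a fixed fraction as well.

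**Example.** Semiorders, orders of bounded width and orders of bounded height have bounded core ratio. Interval orders have the rate $\log\log\log n$. Rooted forests, series-parallel orders and two-dimensional orders have the rate $\log n$.

The class of all $F$-free orders, for $|F|\ge2$, has bounded ratio if $F$ is a chain together with any number of isolated elements. It has the rate $\log\log\log n$ if $F$ is any other chain forest, and the rate $\log n$ if $F$ is not a chain forest. $\diamondsuit$

In the two slow cases the proofs are also algorithms.

**Corollary 7.1.** *Fix a hereditary class $\mathcal C$ that misses some chain forest. Given $P\in\mathcal C$ on $n$ elements and a value oracle for a rational cost function, one can compute in polynomial time a stable vector $x$ and a partition into antichains of cost $O(\gamma_{\mathcal C}(n))\cdot x(E)$.*

*Proof:* Copies of a fixed order can be found by enumeration. The minimal ideals in Theorem 3.1 are found by deleting maximal elements as long as a copy remains. So the decompositions of Section 3 take polynomial time. In case (c), use the rule above.

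In case (b), consider the interval order $Q$ of each part. Separation over its stable vectors amounts to one submodular minimization for each point. So (1) and its dual can be solved for $Q$ in polynomial time (Grötschel *et al.* [1988]). The rounding in Section 4 is polynomial as well, because $\theta_I$ in (5) can be taken to be 0 or a component of $z_I$. For $x$, take an optimal stable vector of the part with the largest value $f^*(Q)$ and extend it by zeros. It is stable for $P$ by Lemma 3.1(a) and the monotonicity of $f$. $\diamondsuit$

**Remark.** For costs that are submodular on the lattice of antichains, rooted forests are the best behaved orders in Faigle and Kern [2000], and chain forests carry their multidimensional assignment games. For costs that are submodular on subsets, Theorem 6.1 places these same orders among the worst. In the language of graphs, coloring with a monotone submodular cost per color class has integrality gap $\Theta(\log n)$ already on disjoint unions of cliques, and hence on interval, chordal and perfect graphs. $\diamondsuit$
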